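# An Approximate Representer Theorem with a Linear Error Term in a Non-reflexive Banach Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-reflexive Banach space minimal norm interpolation may have no solution. Schlegel's approximate representer theorem provides instead an almost minimal interpolant with a dual element close to the span of the data. It does not identify the error term, so the interpolant is no longer determined by finitely many coefficients. We show that non-reflexivity does not force this loss. We construct a non-reflexive sequence space $\mathcal B$, with duality mapping $J$, and one bounded linear operator $S$ such that $L\in J(f)+\varepsilon Sf$ has exactly one solution $f$ for every functional $L$ and every $0<\varepsilon<1$. On bounded sets $f$ depends on $L$ with modulus of continuity $O(s\log^2(1/s))$. In this space, approximate norm regularised learning from $m$ data points reduces to $m$ equations in $m$ unknowns. The modulus is optimal up to the power of the logarithm: in a non-reflexive space, every positively homogeneous map with comparable norming properties has modulus at least of order $s\sqrt{\log(1/s)}$. In $\ell^1$, $L^1$ and $c_0$ no such map is uniformly continuous on the dual unit ball.

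## 1 Introduction

Many learning methods select a function from a real Banach space $\mathcal B$ by balancing its fit to the data against its size. Given functionals $L_1,\dots,L_m\in\mathcal B^*$, outputs $y\in\mathbb R^m$ and $\lambda>0$, the basic examples are the regularisation problem

$$\inf\Big\{\mathcal T(f)=\frac12\sum_{i=1}^m (L_i(f)-y_i)^2+\frac\lambda2\|f\|^2 : f\in\mathcal B\Big\}\tag{1}$$

and the interpolation problem

$$\inf\{\|f\| : f\in\mathcal B,\ L_i(f)=y_i,\ i=1,\dots,m\}.\tag{2}$$

Their solutions are described by the duality mapping

$$J(f)=\{L\in\mathcal B^* : L(f)=\|f\|^2=\|L\|^2\},$$

which is the subdifferential of $\frac12\|\cdot\|^2$. The representer theorem says that a solution satisfies $\sum c_iL_i\in J(f)$ for some $c\in\mathbb R^m$. If $J$ can be inverted, only these $m$ coefficients have to be found. Argyriou, Micchelli and Pontil [1] and Schlegel [14] studied which other regularisers have this property in Hilbert spaces and reflexive spaces. Unser [18] and Wang and Xu [20] obtain existence of solutions in dual spaces when the $L_i$ come from the predual.

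For arbitrary functionals the exact theory ends at reflexivity, since by James's theorem [7] $J$ is surjective only in reflexive spaces. Building on the theorem of Bishop and Phelps [2], Schlegel [15] therefore introduced approximate solutions. These are almost minimal interpolants with

$$\operatorname{dist}(J(f),\operatorname{span}\{L_i\})<\varepsilon.\tag{3}$$

He obtained them from Ekeland's variational principle and asked whether the notion can lead to algorithms. One obstacle is that the error in (3) is an unknown element of an infinite dimensional space. The parametric variational principles of Georgiev [5] and Veselý [19] give perturbed minimisers that depend continuously on a parameter, but their perturbations are nonlinear and are chosen along with the solution.

The simplest error term one could ask for is $\varepsilon Sf$, with a fixed monotone linear operator $S\colon\mathcal B\to\mathcal B^*$. There is reason to expect that this is possible only in reflexive spaces. For symmetric $S$ that follows from James's theorem. More generally, Orihuela and Ruiz Galán [12] showed that a space is reflexive as soon as some proper function with superlinear growth has a surjective subdifferential.

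We show that a non-symmetric $S$ avoids this obstruction. On a suitable non-reflexive space, $J+\varepsilon S$ has a single valued inverse which is defined on all of $\mathcal B^*$ and is Lipschitz on bounded sets up to a logarithmic factor (Theorem 2.2). This gives approximate solutions in the sense of (3) which are determined by their coefficients (Corollary 2.3). It can also be read as a non-reflexive analogue of Minty's parametrisation of a monotone graph [11]. In Section 3.1 we show that some logarithmic loss is necessary, and that $c_0$ and $\ell^1$ carry no such operator.

The underlying space is known. Up to an equivalent norm it is the real interpolation space, with parameters $(\frac12,2)$, between null sequences of bounded variation and $c_0$. Such spaces were studied by Pisier and Xu [13], and our norm is a variant of the norms of Lions and Peetre [10]. Triangular operators like our $S$ have been used in monotone operator theory since Gossez [6], who obtained a perturbation of $J$ whose range is not even dense. To our knowledge the surjectivity of $J+\varepsilon S$ and the estimate for its inverse are new.

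## 2 Representer theorems with a linear error term

**Definition 2.1** *(Linear corrector).* Let $S\colon\mathcal B\to\mathcal B^*$ be linear with $\|S\|\le1$ and $(Sf)(f)\ge0$ for all $f$. We call $S$ a linear corrector if for every $L\in\mathcal B^*$ and $0<\varepsilon<1$ there is $f\in\mathcal B$ with

$$L-\varepsilon Sf\in J(f).\tag{4}$$

Any solution of (4) satisfies

$$L(f)\ge\|f\|^2,\qquad \|f\|\le\|L\|\le(1+\varepsilon)\|f\|.\tag{5}$$

**Theorem 2.2.** *There is a separable non-reflexive Banach space $\mathcal B$ with a linear corrector $S$ such that $(Sf)(f)>0$ for $f\neq0$. The solution $f=R_\varepsilon(L)$ of (4) is unique. There is an absolute constant $C$ such that for $\|L\|,\|\tilde L\|\le1$ and $s=\|L-\tilde L\|>0$,*

$$\|R_\varepsilon(L)-R_\varepsilon(\tilde L)\|\le \frac{C}{\varepsilon^2}\,s\log^2\frac4s.\tag{6}$$

The map $R_\varepsilon$ is homogeneous by uniqueness, and monotone because $J$ and $S$ are. We first derive the representer theorem from this.

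**Corollary 2.3.** *Let $\mathcal B$ and $S$ be as in Theorem 2.2, let $0<\varepsilon<1$, and fix any data $(L_i,y_i)_{i=1}^m$.*

*(i) If the constraints in (2) can be satisfied, exactly one interpolant has the form $f=R_\varepsilon(\sum c_iL_i)$. Its norm is at most $1+\varepsilon$ times the infimum (2), and $\operatorname{dist}(J(f),\operatorname{span}\{L_i\})\le\varepsilon\|f\|$.*

*(ii) The system*

$$\lambda c_i+L_i\Big(R_\varepsilon\big(\textstyle\sum_k c_kL_k\big)\Big)=y_i,\qquad i=1,\dots,m,$$

*has a unique solution $c$, which is a $\lambda^{-1}$-Lipschitz function of $y$ in the Euclidean norm. The function $f=R_\varepsilon(\sum c_iL_i)$ satisfies $\mathcal T(f)\le\frac{1+\varepsilon}{1-\varepsilon}\inf\mathcal T$.*

*Proof.* (i) Let $E=\operatorname{span}\{L_i\}$. The map $L\mapsto R_\varepsilon(L)|_E$ from $E$ to $E^*$ is continuous, and $L(R_\varepsilon(L))\ge\|L\|^2/4$. By Brouwer's theorem it is onto, which gives the interpolant.

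If $f=R_\varepsilon(L)$ and $\tilde f=R_\varepsilon(\tilde L)$ both interpolate, with $L,\tilde L\in E$, then

$$0=(L-\tilde L)(f-\tilde f)\ge\varepsilon\,(S(f-\tilde f))(f-\tilde f),$$

so $f=\tilde f$. For any interpolant $h$, (5) gives $\|f\|^2\le L(f)=L(h)\le(1+\varepsilon)\|f\|\|h\|$. The distance bound follows from (4).

(ii) The left hand side is continuous in $c$ and strongly monotone with constant $\lambda$, which gives the first claim. By (4), $-\lambda\varepsilon Sf$ is a subgradient of $\mathcal T$ at $f$. Hence for every $h$,

$$\mathcal T(h)\ge\mathcal T(f)-\lambda\varepsilon\|f\|\|h\|\ge\mathcal T(f)-\varepsilon(\mathcal T(f)+\mathcal T(h)).\qquad\square$$

For small $\varepsilon$, part (i) gives approximate solutions in the sense of [15, Definition 2.2(ii)] for every regulariser which is a continuous nondecreasing function of the norm.

### 2.1 The space and the operator

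For a finitely supported sequence $g=(g_n)_{n\ge1}\in c_{00}$ put $g_0=0$ and $\operatorname{var}(g)=\sum_{n\ge1}|g_n-g_{n-1}|$. For $f\in c_{00}$ consider the coordinatewise decompositions $f=\sum_{j\in\mathbb Z}g^j$ with $g^j\in c_{00}$. We call $j$ the *scale*, and set

$$a=\sup_j2^j\|g^j\|_\infty,\qquad b=\sum_j2^{-j}\operatorname{var}(g^j),\qquad \|f\|=\inf\sqrt{a^2+b^2}.\tag{7}$$

Since $\|g^j\|_\infty\le\operatorname{var}(g^j)$, splitting the sum at $j=0$ gives $\|f\|_\infty\le a+b$. So (7) defines a norm, and we let $\mathcal B$ be the completion. Shifting the index $j$ by $l$ replaces $(a,b)$ by $(2^la,2^{-l}b)$.

We identify $\mathbb R^N\subset\mathbb R^{N+1}$ with the sequences supported in $\{1,\dots,N\}$. For $T\in\mathbb R^{N+1}$ and $g\in\mathbb R^N$ let

$$\langle T,g\rangle=\sum_{n=1}^{N+1}T_n(g_n-g_{n-1})=\sum_{n=1}^N(T_n-T_{n+1})g_n,\qquad v(T)=\sum_{n=1}^N|T_n-T_{n+1}|.$$

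Then $v(g)\le\operatorname{var}(g)$ and

$$|\langle T,g\rangle|\le\min\{\|T\|_\infty\operatorname{var}(g),\ v(T)\|g\|_\infty\},\qquad \langle g,g\rangle=\frac12\sum_{n\ge1}(g_n-g_{n-1})^2.\tag{8}$$

A functional $L$ that depends only on the first $N$ coordinates equals $\langle T,\cdot\rangle$ on $\mathbb R^N$ for a unique $T$ with $T_{N+1}=0$. We call $T$ the *path* of $L$. For $f\in c_{00}$ we define $Sf$ to be the functional with path $f/2$, that is,

$$(Sf)(g)=\frac12\sum_{n\ge1}(f_n-f_{n+1})g_n.$$

**Lemma 2.4.** *The space $\mathcal B$ is not reflexive. The coordinate projections onto $\mathbb R^N$ have norm one, and the finitely supported functionals are dense in $\mathcal B^*$. The operator $S$ extends to $\mathcal B$ with $\|S\|\le1$ and $(Sf)(f)>0$ for $f\ne0$.*

*Proof.* Restricting an element of $c_{00}$ to an interval increases neither $\|\cdot\|_\infty$ nor $\operatorname{var}$. So the unit vectors $e_n$ form a monotone basis. The sums $e_1+\dots+e_N$ have norm at most $\sqrt5$. They have no weak cluster point, because $\mathcal B\subset c_0$. Thus $\mathcal B$ is not reflexive.

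Suppose the finitely supported functionals are not dense. Then there are $L\in\mathcal B^*$, $\delta>0$ and vectors $f_1,f_2,\dots$, supported on successive intervals, with $\|f_i\|<1$ and $L(f_i)\ge\delta$. Decompose each $f_i$ within its own interval and add the first $4^l$ decompositions. The result has $a\le1$ and $b\le4^l$. After an index shift we get $4^l\delta\le\sqrt2\,2^l\|L\|$, which is false for large $l$.

Now take $f=\sum g^i$ and $\tilde f=\sum\tilde g^j$ in $\mathbb R^N$. Estimate $\langle g^i,\tilde g^j\rangle$ by the first bound in (8) when $i\ge j$ and by the second when $i<j$. Summing gives $|\langle f,\tilde f\rangle|\le2a\tilde b+\tilde ab$, and hence $\|S\|\le1$. By (8) and Fatou's lemma, $(Sf)(f)\ge\frac14\sum(f_n-f_{n-1})^2$ for all $f\in\mathcal B$. $\square$

We fix $N$ until the last step of the proof of Theorem 2.2. No constant will depend on it. Since $\operatorname{var}(g)=\max_{\|r\|_\infty\le1}\langle r,g\rangle$, the minimax theorem gives

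$$\max_{\|g\|_\infty\le2^{-j}}\big(\langle T,g\rangle-2^{-j}\operatorname{var}(g)\big)=2^{-j}\min_{\|T-u\|_\infty\le2^{-j}}v(u),\tag{9}$$

where $g\in\mathbb R^N$ and $T,u\in\mathbb R^{N+1}$. Let $C_j(T)$ be the set of maximisers on the left and $U_j(T)$ the set of minimisers on the right.

The next lemma is the part of the equivalence theorem of real interpolation [10] that we need.

**Lemma 2.5.** *(i) Let $T$ be the path of a functional of norm at most $\theta$. Then there are $u^k\in\mathbb R^{N+1}$, $k\in\mathbb Z$, with $\|T-u^k\|_\infty\le\theta2^{-k}$ and $\sum_k2^{-k}v(u^k)\le\theta$.*

*(ii) If $D,u^k\in\mathbb R^N$ satisfy $\|D-u^k\|_\infty\le\theta2^{-k}$ for all $k$ and $\sum_k2^{-k}\operatorname{var}(u^k)\le\theta$, then $\|D\|\le4\theta$.*

*Proof.* We may assume $\theta=1$.

(i) Choose $u^k\in U_k(T)$ and $g^k\in C_k(T)$. The decomposition $f=\sum_{|k|\le K}g^k$ has $a\le1$, so $\|f\|\le1+b$. By (9), $\sum_{|k|\le K}2^{-k}v(u^k)=\langle T,f\rangle-b\le1$.

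(ii) The decomposition $D=\sum_j(u^j-u^{j-1})$ has $a\le3$ and $b\le3/2$. $\square$

We chose the norm (7) because its duality mapping separates into the problems (9), coupled only through two scalars which can be controlled.

**Lemma 2.6.** *Let $0\ne f\in\mathbb R^N$ and let $\Lambda\in J(f)$ have path $T\in\mathbb R^{N+1}$. The infimum in (7) is attained by some $g^j\in\mathbb R^N$, and for this decomposition*

$$\tfrac12\le a/b\le2,\qquad g^j/a\in C_j(T/b)\quad\text{for all }j.$$

*For a second such pair $\tilde\Lambda\in J(\tilde f)$,*

$$(a-\tilde a)^2+(b-\tilde b)^2\le2(\Lambda-\tilde\Lambda)(f-\tilde f).\tag{10}$$

*Proof.* We may restrict all decompositions to $\mathbb R^N$. The bound $\|g^j\|_\infty\le\min(a2^{-j},b2^j)$ then gives an optimal one by a diagonal argument. Comparing it with its shifts by $\pm1$ gives $\frac12\le a/b\le2$.

Since $\Lambda\in J(f)$, the family $(g^j)$ minimises $\frac12(a^2+b^2)-\langle T,\sum g^j\rangle$ among all families in $\mathbb R^N$. Move one $g^j$ along the segment towards any $h$ with $\|h\|_\infty\le a2^{-j}$. This does not increase $a$. As $\operatorname{var}$ is convex, the first order condition is

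$$\langle T,h-g^j\rangle\le b2^{-j}(\operatorname{var}(h)-\operatorname{var}(g^j)).$$

This says that $g^j/a\in C_j(T/b)$.

Finally we bound the norm of the midpoint from below by the two subgradient inequalities, and from above by averaging the decompositions:

$$-\tfrac12(\Lambda-\tilde\Lambda)(f-\tilde f)\le\Big\|\frac{f+\tilde f}2\Big\|^2-\frac{\|f\|^2+\|\tilde f\|^2}2\le-\frac{(a-\tilde a)^2+(b-\tilde b)^2}4.\qquad\square$$

### 2.2 Finitely many scales

The main step is a Lipschitz estimate for a truncated form of (4), with a constant which grows only linearly in the number of scales.

**Lemma 2.7.** *Let $W\subset\mathbb Z$ have $M$ elements and let $\beta>0$. For every $F\in\mathbb R^{N+1}$ there is a unique $g=\Pi(F)\in\mathbb R^N$ with*

$$g\in\sum_{j\in W}C_j(F-\beta g).$$

*For all $F,G\in\mathbb R^{N+1}$,*

$$\|\Pi(F+G)-\Pi(F)\|_\infty\le\frac{2M}\beta\|G\|_\infty,\qquad \operatorname{var}(\Pi(F+G)-\Pi(F))\le\frac{2M}\beta v(G).\tag{11}$$

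*Proof.*

**Part 1:** *Existence, uniqueness and reduction to a linear piece.*

The maps $C_j$ are bounded, have closed graphs and have nonempty convex values. Kakutani's theorem therefore gives a solution. If $g,\tilde g$ are solutions for $F,\tilde F$, monotonicity of the $C_j$ gives

$$\beta\langle g-\tilde g,g-\tilde g\rangle\le\langle F-\tilde F,g-\tilde g\rangle.$$

By (8), $\Pi$ is single valued and continuous.

The left side of (9) is a linear programme with a fixed feasible polyhedron, so for each $j$ only finitely many sets $C_j(T)$ occur. For each choice $(K_j)_{j\in W}$ of such sets, consider those $F$ for which

$$\Pi(F)\in\sum_jK_j\qquad\text{and}\qquad K_j\subset C_j(F-\beta\Pi(F))\ \text{ for all }j\in W.$$

They form a closed set. This set is convex, by uniqueness and because $\{T:K_j\subset C_j(T)\}$ is convex. Finitely many of these sets cover $\mathbb R^{N+1}$. After subdividing the segment from $F$ to $F+G$, it suffices to prove (11) within one of them.

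We thus have two solutions $g=\sum g^j$ and $\tilde g=\sum\tilde g^j$, for the arguments $T+\beta g$ and $\tilde T+\beta\tilde g$, with

$$g^j,\tilde g^j\in C_j(T)\cap C_j(\tilde T).\tag{12}$$

Put $H=\tilde T-T$, $D^j=\tilde g^j-g^j$ and $D=\sum D^j$, so that $G=H+\beta D$.

**Part 2:** *A jump at one scale constrains all finer scales.*

Let $h\in C_i(T)$ and $u\in U_i(T)$. Equality in (9) forces $\langle u,h\rangle=2^{-i}v(u)$ and $\langle T-u,h\rangle=2^{-i}\operatorname{var}(h)$. Termwise this means

$$u_n\ne u_{n+1}\ \Rightarrow\ h_n=2^{-i}\operatorname{sgn}(u_n-u_{n+1}),\tag{13}$$

$$h_n\ne h_{n-1}\ \Rightarrow\ T_n-u_n=2^{-i}\operatorname{sgn}(h_n-h_{n-1}).\tag{14}$$

We claim that for every $j\ge i$ and $z\in U_j(T)$ also

$$h_n\ne h_{n-1}\ \Rightarrow\ T_n-z_n=2^{-j}\operatorname{sgn}(h_n-h_{n-1}).\tag{15}$$

By symmetry assume $h_n>h_{n-1}$, and let $\delta=2^{-i}-2^{-j}$. The coordinatewise maximum $\max(u,z-\delta)$ is feasible on the right of (9) at scale $i$. Likewise $\min(u,z-\delta)+\delta$ is feasible at scale $j$. Moreover

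$$v(\max(u,z-\delta))+v(\min(u,z-\delta))\le v(u)+v(z),$$

as one checks term by term. So both vectors are optimal. Applying (14) to the first gives $z_n-\delta\le T_n-2^{-i}$, that is, $T_n-z_n\ge2^{-j}$. Feasibility of $z$ gives equality, which proves (15).

**Part 3:** *The structure of the difference.*

Call $(p,q)$, with $1\le p<q\le N+1$, a *link of scale $j$* if $[p,q)$ is a maximal interval of integers on which $D^j$ has a constant nonzero value. Then $D$ is a linear combination of the indicators $1_{[p,q)}$ of links. Each index lies in at most $M$ of these intervals.

Choose $u^j\in U_j(T)$ and $\tilde u^j\in U_j(\tilde T)$. By (12) and (13), neither can change between $n$ and $n+1$ when $D^j_n\ne0$. So both are constant on $[p,q]$ for every link $(p,q)$ of scale $j$.

If $n$ is an endpoint of a link of scale $i$, then $g^i$ or $\tilde g^i$ jumps at $n$. By (12) we may apply (15) to this vector with both $T$ and $\tilde T$. Subtracting gives

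$$H_n=\tilde u^j_n-u^j_n\qquad\text{for all }j\ge i.$$

This has two consequences. First, $H_p=H_q$ for every link. Secondly, suppose two links cross, meaning $p<p'<q<q'$. Then the link with the smaller scale index has an endpoint inside the other, so $H$ has the same value at all four endpoints.

These are the hypotheses of the combinatorial Lemma A.1, whose conclusion is (11). $\square$

### 2.3 Existence and stability of the solution

We now apply Lemma 2.7 to a moving window of about $\log(1/s)$ scales. The two bounds in (11) are combined as in nonlinear interpolation [16].

*Proof of Theorem 2.2.* Throughout, $C$ denotes absolute constants.

**Part 1:** *Finitely supported functionals.*

Uniqueness in (4) follows from monotonicity of $J$ and Lemma 2.4. Let $L$ depend only on the first $N$ coordinates, and let $J_N$ be the duality mapping of the subspace $\mathbb R^N$. The set valued map $f\mapsto J_N^{-1}(L-\varepsilon Sf)$ sends the ball of radius $\|L\|/(1-\varepsilon)$ into itself. By Kakutani's theorem it has a fixed point $f$.

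The functional $Sf$ also depends only on the first $N$ coordinates. As the projection onto $\mathbb R^N$ has norm one, $L-\varepsilon Sf$ has the same norm on $\mathcal B$ as on $\mathbb R^N$. So $f$ solves (4) in $\mathcal B$.

**Part 2:** *Normalisation.*

We prove (6) for two such functionals $L,\tilde L$, with solutions $f,\tilde f$. Put $d=\|f-\tilde f\|$ and $\rho=\max(\|L\|,\|\tilde L\|)$. If $s\ge\rho/2$, then $d\le4s$ by (5). Otherwise we divide by $\rho$, which only strengthens the claim, and assume that both norms lie in $[\frac12,1]$.

Apply Lemma 2.6 to $\Lambda=L-\varepsilon Sf$ and $\tilde\Lambda=\tilde L-\varepsilon S\tilde f$. By (5) the numbers $a,b,\tilde a,\tilde b$ lie in $[\frac19,1]$. Since $(\Lambda-\tilde\Lambda)(f-\tilde f)\le sd$, (10) gives

$$|a-\tilde a|+|b-\tilde b|\le2\sqrt{sd}.$$

Set

$$\beta=\frac{\varepsilon a}{2b}\in\Big[\frac\varepsilon4,\varepsilon\Big],\qquad D^j=\frac{g^j}a-\frac{\tilde g^j}{\tilde a},\qquad D=\sum_jD^j,\qquad G=\frac Tb-\frac{\tilde T}{\tilde b}+\beta D.$$

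Then $G$ is the path of the functional

$$\frac Lb-\frac{\tilde L}{\tilde b}+\varepsilon\Big(\frac1{\tilde b}-\frac a{\tilde ab}\Big)S\tilde f,$$

whose norm is at most $\theta=C(s+\sqrt{sd})$. Let $u^k$ be the vectors that Lemma 2.5(i) provides for $G$.

**Part 3:** *Summing over the scales.*

Let $w=\lceil\log_2(4/s)\rceil$. For each $k\in\mathbb Z$ write $D=A^k+B^k+E^k$, where the three terms collect the $D^j$ with $j<k-w$, with $|j-k|\le w$ and with $j>k+w$ respectively. By (7),

$$\|E^k\|_\infty\le2\cdot2^{-w}2^{-k},\qquad \sum_k2^{-k}\operatorname{var}(A^k)\le2^{-w}\sum_j2^{-j}\operatorname{var}(D^j)\le4\cdot2^{-w}.$$

Let $\Pi$ be the map of Lemma 2.7 for $W=\{k-w,\dots,k+w\}$. By Lemma 2.6, $h=\sum_{j\in W}g^j/a$ satisfies $h=\Pi(T/b+\beta h)$. The same holds for the second solution, with the same $\beta$. Hence $B^k$ is the difference of two values of $\Pi$ whose arguments differ by

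$$(u^k-\beta A^k)+(G-u^k-\beta E^k).$$

Changing the argument in these two steps, we obtain from (11) a splitting $B^k=x^k+y^k$ with

$$\operatorname{var}(x^k)\le\frac{6w}\beta\,v(u^k-\beta A^k),\qquad \|y^k\|_\infty\le\frac{6w}\beta\,\|G-u^k-\beta E^k\|_\infty.$$

Lemma 2.5(ii), applied with the approximants $A^k+x^k$, gives $\|D\|\le Cw(\theta/\varepsilon+2^{-w})$. Since $f-\tilde f=aD+(a-\tilde a)\tilde f/\tilde a$ and $2^{-w}\le s$, we conclude

$$d\le\frac{Cw}\varepsilon\big(s+\sqrt{sd}\big).$$

This implies $d\le Cw^2s/\varepsilon^2$, which is (6).

**Part 4:** *General functionals.*

By Lemma 2.4 any $L\in\mathcal B^*$ is a norm limit of finitely supported functionals. By (6) and homogeneity, their solutions converge in norm. The graph of $J$ is norm closed, so the limit solves (4). The estimate (6) also passes to the limit. $\square$

## 3 Conclusions

In the space constructed above the exact representer theorem fails already for one data point, by James's theorem. After an arbitrarily small linear correction, all data admit an approximate solution which is determined by $m$ coefficients. The map from $\sum c_iL_i$ to this solution is almost Lipschitz on bounded sets, with a bound independent of $m$ and of the data.

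### 3.1 Optimality

We first note that the corrector cannot be symmetric, and that it does not exist in every space.

**Proposition 3.1.** *(i) A Banach space with a symmetric linear corrector is reflexive.*

*(ii) The spaces $c_0$ and $\ell^1$, with their usual norms, have no linear corrector.*

*Proof.* (i) The expression $\|f\|^2+\varepsilon(Sf)(f)$ is the square of an equivalent norm whose duality mapping contains $J+\varepsilon S$. That mapping is therefore onto, and James's theorem applies.

(ii) Every operator $c_0\to\ell^1$ is compact, and $J(c_0)\subset c_{00}$. So the range of $J+\varepsilon S$ lies in a $\sigma$-compact set and is not all of $\ell^1$.

For $\ell^1$ we adapt the example in [15, Section 3.1]. The range of $S$ is separable. A diagonal argument therefore gives indices $n_1<n_2<\dots$ along which every sequence $Sf$ converges. Let $L\in\ell^\infty$ equal $(-1)^kk/(k+1)$ at $n_k$ and zero elsewhere. A solution of (4) would have $\|f\|=\|L-\varepsilon Sf\|\ge1$. By (5) it would also have $\|f\|^2\le L(f)<\|f\|$, a contradiction. $\square$

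The next bound applies to nonlinear error terms as well. For $R\colon\mathcal B^*\to\mathcal B$ let

$$\omega_R(s)=\sup\{\|R(L)-R(\tilde L)\| : \|L\|,\|\tilde L\|\le1,\ \|L-\tilde L\|\le s\}.$$

**Theorem 3.2.** *Let $\mathcal B$ be a Banach space which is not superreflexive. Let $R\colon\mathcal B^*\to\mathcal B$ be positively homogeneous, with $\|R(L)\|\le\|L\|$ and $L(R(L))\ge\kappa\|L\|^2$ for some $\kappa>0$ and all $L$. Then there are $c,s_0>0$, depending only on $\kappa$, such that*

$$\omega_R(s)\ge c\,s\sqrt{\log(1/s)}\qquad(0<s<s_0).$$

*If $\mathcal B^*$ contains the spaces $\ell^1_n$ uniformly, as it does for $\mathcal B=\ell^1$, $L^1[0,1]$ and $c_0$, then $\inf_{s>0}\omega_R(s)>0$.*

The proof is in Appendix B. By (5) the theorem applies to $R_\varepsilon$ with $\kappa=1/4$. After rescaling, it also applies to every positively homogeneous choice of approximate solutions with $\operatorname{dist}(L,J(R(L)))\le\varepsilon\|L\|$ for some $\varepsilon<1/2$. Thus only the power of the logarithm can be improved in the dependence of (6) on $s$. The failure for $\ell^1$ has a finite dimensional counterpart in the lower bound of Epasto, Mahdian, Mirrokni and Zampetakis [4] for soft-max functions.

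### 3.2 Future work

We have not determined the best power of the logarithm, which lies between $\frac12$ and $2$, or the best dependence on $\varepsilon$. We also do not know which non-reflexive spaces have a linear corrector after renorming. By Theorem 3.2, nontrivial type is necessary for the solution map to be uniformly continuous on bounded sets.

## References

[1] A. Argyriou, C. A. Micchelli and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *J. Mach. Learn. Res.* 10 (2009).

[2] E. Bishop and R. R. Phelps. A proof that every Banach space is subreflexive. *Bull. Amer. Math. Soc.* 67 (1961).

[3] A. Brunel and L. Sucheston. On J-convexity and some ergodic super-properties of Banach spaces. *Trans. Amer. Math. Soc.* 204 (1975).

[4] A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. arXiv:2010.11450.

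[5] P. G. Georgiev. Parametric Borwein–Preiss variational principle and applications. *Proc. Amer. Math. Soc.* 133 (2005).

[6] J.-P. Gossez. On the range of a coercive maximal monotone operator in a nonreflexive Banach space. *Proc. Amer. Math. Soc.* 35 (1972).

[7] R. C. James. Weakly compact sets. *Trans. Amer. Math. Soc.* 113 (1964).

[8] R. C. James. Some self-dual properties of normed linear spaces. *Ann. of Math. Studies* 69 (1972).

[9] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34 (1970).

[10] J.-L. Lions and J. Peetre. Sur une classe d'espaces d'interpolation. *Publ. Math. IHÉS* 19 (1964).

[11] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29 (1962).

[12] J. Orihuela and M. Ruiz Galán. A coercive James's weak compactness theorem and nonlinear variational problems. *Nonlinear Anal.* 75 (2012).

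[13] G. Pisier and Q. Xu. Random series in the real interpolation spaces between the spaces $v_p$. In *Geometrical Aspects of Functional Analysis*, Lecture Notes in Math. 1267, Springer, 1987.

[14] K. Schlegel. When is there a representer theorem? Reflexive Banach spaces. arXiv:1809.10284.

[15] K. Schlegel. Approximate representer theorems in non-reflexive Banach spaces. *Algorithmic Learning Theory*, PMLR 117 (2020), 827–844. We follow the numbering of arXiv:1911.00433.

[16] L. Tartar. Interpolation non linéaire et régularité. *J. Funct. Anal.* 9 (1972).

[17] N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals.* Longman, 1989.

[18] M. Unser. A unifying representer theorem for inverse problems and machine learning. *Found. Comput. Math.* 21 (2021).

[19] L. Veselý. A parametric smooth variational principle and support properties of convex sets and functions. *J. Math. Anal. Appl.* 350 (2009).

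[20] R. Wang and Y. Xu. Representer theorems in Banach spaces: minimum norm interpolation, regularized learning and semi-discrete inverse problems. *J. Mach. Learn. Res.* 22 (2021).

## A Uncrossing the links in the proof of Lemma 2.7

**Lemma A.1.** *Let $H\in\mathbb R^{N+1}$, $D\in\mathbb R^N$, $\beta>0$ and $G=H+\beta D$. Suppose there is a family of pairs $(p,q)$, $1\le p<q\le N+1$, such that*

*(a) $D$ is a linear combination of the $1_{[p,q)}$, and every index lies in at most $M$ of the intervals $[p,q)$;*

*(b) $H_p=H_q$ for every pair;*

*(c) $H_p=H_{p'}$ whenever two pairs cross, that is, $p<p'<q<q'$.*

*Then $\beta\|D\|_\infty\le2M\|G\|_\infty$ and $\beta\operatorname{var}(D)\le2Mv(G)$.*

*Proof.* Among all families satisfying (a)–(c), choose one with the smallest total length $\sum(q-p)$. We claim that no two of its pairs cross, have the same left endpoint, or have the same right endpoint.

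Suppose two pairs do, and let $P$ be the set of their three or four endpoints. By (b) and (c), $H$ is constant on $P$. Replace the two pairs by the pairs of consecutive points of $P$. This lowers the total length and preserves (a) and (b).

It also preserves (c). Indeed, any remaining pair that crosses a new pair either has an endpoint in $P$ or crosses one of the two old pairs. In both cases its value of $H$ is the value on $P$. This contradicts minimality and proves the claim.

The family now splits into maximal chains $(p_1,p_2),(p_2,p_3),\dots,(p_k,p_{k+1})$, and $H$ is constant on the points of each chain. A pair $(p,q)$ outside a given chain has no endpoint among the $p_i$ and crosses none of its pairs. So $1_{[p,q)}$ is constant on $\{p_1,\dots,p_{k+1}\}$.

It follows that the coefficient of $1_{[p_i,p_{i+1})}$ in $D$ is $D_{p_i}-D_{p_{k+1}}=(G_{p_i}-G_{p_{k+1}})/\beta$. Therefore

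$$\beta D=\sum_{\text{chains}}\ \sum_{i=1}^k(G_{p_i}-G_{p_{k+1}})\,1_{[p_i,p_{i+1})}.$$

Each inner sum is bounded by $2\|G\|_\infty$. Its variation is

$$|G_{p_1}-G_{p_{k+1}}|+\sum_{i=1}^k|G_{p_i}-G_{p_{i+1}}|\le2\sum_{p_1\le n<p_{k+1}}|G_n-G_{n+1}|.$$

By (a), every $n$ lies in at most $M$ of the ranges $[p_1,p_{k+1})$. Both bounds follow. $\square$

## B Proof of the lower bound

We prove Theorem 3.2. The argument combines a Ramsey reduction in the manner of Brunel and Sucheston [3] with the Hilbert matrix, used as by Kwapień and Pełczyński [9]. We need the following standard facts.

* If $\mathcal B$ is not superreflexive, there are arbitrarily long finite sequences $(x_i)$ and $(L_t)$, in the unit balls of $\mathcal B$ and $\mathcal B^*$, with $L_t(x_i)=\frac12$ for $t\le i$ and $L_t(x_i)=0$ for $t>i$ (James [8]).

* Let $\sigma$ be a vector of independent random signs, $\xi$ a standard Gaussian vector and $K$ a square matrix. For any vectors $z_t$ in a Banach space (see [17]),
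$$\mathbb E\Big\|\sum_t(K\sigma)_tz_t\Big\|^2\le\frac\pi2\|K\|_{2\to2}^2\ \mathbb E\Big\|\sum_t\xi_tz_t\Big\|^2.$$

* The matrix with entries $1/(t-u)$ for $t\ne u$ and zero diagonal has operator norm at most $\pi$ (Hilbert's inequality).

Fix a small $s$ and put $k=\lfloor1/(4s)\rfloor$, $n=4k$ and $\mu=\max(1,\omega_R(s)/s)$. Below, $C$ denotes constants depending only on $\kappa$. By homogeneity and subdivision of segments,

$$\|R(L)-R(\tilde L)\|\le\mu\big(\|L-\tilde L\|+\tfrac1n\max(\|L\|,\|\tilde L\|)\big)\qquad\text{for all }L,\tilde L.\tag{16}$$

**Part 1:** *Random sums.*

Let $\|L_t\|\le1$, and let $\xi_1,\dots,\xi_n$ be independent and symmetric with variance one. Put $Y=\sum\xi_tL_t$, and let $Y^t$ be the same sum with the sign of $\xi_t$ reversed. By symmetry and (16),

$$\kappa\,\mathbb E\|Y\|^2\le\frac12\sum_t\mathbb E\,\xi_tL_t\big(R(Y)-R(Y^t)\big)\le\frac\mu2\sum_t\mathbb E|\xi_t|\Big(2|\xi_t|+\frac1n\sum_u|\xi_u|\Big)\le2\mu n.\tag{17}$$

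If $\mathcal B^*$ contains $\ell^1_n$ uniformly, random signs give $\|Y\|\ge\delta n$ for suitable $L_t$, with $\delta>0$ independent of $n$. Then $\mu\ge\kappa\delta^2n/2$, which proves the second statement of the theorem.

For the first statement we may assume $\mu\le\sqrt{\log n}$.

**Part 2:** *Ramsey reduction.*

Take $(x_i)$ and $(L_t)$ from the first fact. For a set $A=\{t_1<\dots<t_{2k}\}$ put

$$M_A=\frac1{2k}\Big(\sum_{i\le k}L_{t_i}-\sum_{i>k}L_{t_i}\Big).$$

Then $\|M_A\|\le1$, and evaluation at $x_{t_k}$ gives $\|M_A\|\ge\frac14$.

Colour each set $A'$ of size $2k+1$ by the ordered list of the numbers $L_t(R(M_{A'\setminus\{t\}}))$, $t\in A'$, rounded to precision $n^{-3}$. By Ramsey's theorem we may pass to a monochromatic subsequence indexed by $1,\dots,3n$. This gives numbers $\gamma_0,\dots,\gamma_{2k}$ with

$$|L_t(R(M_A))-\gamma_i|\le n^{-3}\quad\text{if }t\notin A\text{ and exactly }i\text{ elements of }A\text{ lie below }t.\tag{18}$$

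Take $A=\{3,6,\dots,6k\}$, together with the two sets obtained by moving the point $3i$ to $3i\pm1$. By (16) the corresponding values of $R$ are within $5\mu/n$ of each other. Evaluating $L_{3i}$ on them gives

$$|\gamma_i-\gamma_{i-1}|\le7\mu/n,\qquad |L_{3i}(R(M_A))-\gamma_i|\le6\mu/n.$$

Since $M_A(R(M_A))\ge\kappa/16$, it follows that

$$\max_i\gamma_i-\min_i\gamma_i\ge\kappa/8-12\mu/n.\tag{19}$$

We set $\gamma_i=\gamma_{2k}$ for $i>2k$.

**Part 3:** *A random functional.*

Let $\sigma_1,\dots,\sigma_n$ be independent random signs, and let $N_t$ count the positive signs among the first $t$. Let $A$ consist of the $2k$ smallest elements of

$$\{2t-1:\sigma_t=1\}\cup\{2n+1,\dots,2n+2k\}.$$

We compare $2kM_A$ with

$$V=\sum_{t\le2k,\ \sigma_t=1}L_{2t-1}-\sum_{t>2k,\ \sigma_t=1}L_{2t-1}.$$

Counting the terms that differ gives $\|2kM_A-V\|\le2|N_{2k}-k|+|N_n-2k|$. Also (17) applies to $2(V-\mathbb EV)$. With $M_0=\mathbb EV/(2k)$ we obtain $\mathbb E\|M_A-M_0\|^2\le C\mu/n$. By (16),

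$$\mathbb E\|R(M_A)-R(M_0)\|^2\le C\mu^3/n.\tag{20}$$

Put $d_t=\mathbb E\gamma_{N_t}-\mathbb E\gamma_{N_{t-1}}$. Conditioning on $\sigma_u$ shows that $\mathbb E\,\sigma_u\gamma_{N_t}$ equals $d_t$ for $u\le t$ and vanishes for $u>t$.

The bound on consecutive $\gamma_i$ gives $|d_t|\le4\mu/n$ and $|\mathbb E\gamma_{N_{2i}}-\gamma_i|\le7\mu/\sqrt n$ for $i\le2k$. Together with (19) this yields, for large $n$,

$$\sum_{t>\sqrt n}|d_t|\ge\frac\kappa8-\frac{C\mu}{\sqrt n}\ge\frac\kappa{16}.$$

**Part 4:** *Testing against the Hilbert matrix.*

Define

$$Z=\sum_{t=1}^n\operatorname{sgn}(d_t)\Big(\sum_{u\ne t}\frac{\sigma_u}{t-u}\Big)L_{2t}.$$

Then $\mathbb EZ=0$. The last two standard facts and (17) give $\mathbb E\|Z\|^2\le C\mu n$. By (18), $L_{2t}(R(M_A))$ is within $n^{-3}$ of $\gamma_{N_t}$. Therefore

$$\mathbb E\,Z\big(R(M_A)-R(M_0)\big)\ge\sum_t|d_t|\sum_{u<t}\frac1{t-u}-1\ge\frac\kappa{32}\log n-1.$$

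By the Cauchy–Schwarz inequality and (20), the left side is at most $C\mu^2$. Hence $\mu\ge c\sqrt{\log n}$ for large $n$, which proves the theorem. $\square$
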